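# Learning General Halfspaces with *Smoothed* Massart Noise under the Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Kane, Kontonis, Tzamos and Zarifis showed that learning a general Gaussian halfspace with Massart noise to error $\mathrm{OPT}+\epsilon$ has Statistical Query (SQ) complexity $d^{\Omega(\log(1/\epsilon))}$. We ask whether this barrier survives when, after the adversary has fixed an arbitrary noise function, a single real parameter of the instance is perturbed at scale $\sigma$. We show that it does not. With $L=\log(1/(\epsilon\sigma))$, we prove the following.

- If the overall *noise level* is perturbed, general halfspaces with general Massart noise ($\eta=1/2$) are properly learnable in time $\mathrm{poly}(d)\exp(L^{1+o(1)})$.
- For constant-bounded Massart noise, the same bound holds if only the *threshold* of the target is perturbed.
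- Given $O(\log L)$ annotators, each with its own adversarial noise function and an independently perturbed noise level, the time is $\mathrm{poly}(d,1/\epsilon,1/\sigma)$.

The main tool is a method for compressing high-order Chow tensors that are neither positive nor of low rank.

## 1 Introduction

### 1.1 Background

A halfspace is a function $f(x)=\mathrm{sign}(w\cdot x-t)$ on $\mathbb R^d$, where $\|w\|=1$. It is *homogeneous* if $t=0$. The two constant functions also count as halfspaces.

**Definition 1.1 (Massart Noise).** For a measurable $\eta:\mathbb R^d\to[0,1/2]$, let $\mathcal D(f,\eta)$ be the law of $(x,y)$, where $x\sim\mathcal N(0,I)$ and $y$ is $f(x)$ flipped with probability $\eta(x)$. The noise is *$\beta$-bounded* if $1-2\eta(x)\ge\beta$ everywhere. A hypothesis $h$ is *$\epsilon$-close* to $f$ if $\Pr[h(x)\ne f(x)]\le\epsilon$. Its error is then at most $\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the error of $f$.

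Homogeneous halfspaces are learnable in time $\mathrm{poly}(d,1/\epsilon,1/\beta)$ [DKTZ20]. For general halfspaces, [DKKTZ22] achieve error $\mathrm{OPT}+\epsilon$ in time $d^{O(\log(1/\epsilon))}$ when $\beta$ is constant, and in time $d^{O(\log(1/\epsilon))}2^{\mathrm{poly}(1/\epsilon)}$ when $\beta=0$. They prove an SQ lower bound of $d^{\Omega(\log(1/\epsilon))}$ in both regimes. A testable version of the problem is studied in [DIKL26].

Polynomial time is known for special shapes of noise. Examples are constant noise [DDKWZ23] and noise that is a decaying function of the margin [MMV26].

### 1.2 Motivation for this Work

The hard instances of [DKKTZ22] come from a linear program that fits the noise function to the threshold, so that the low-order moments cancel exactly. Scaling the noise by $0.99$, or moving the threshold slightly, spoils this cancellation.

This observation does not give an algorithm. The moment signal that reappears may have size only about $\epsilon$. A noise function may depend on all $d$ coordinates, and it can surround that signal with much larger moments in many irrelevant directions. A better construction might therefore be hard for a whole interval of parameters.

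**Question 1.2.** *Can one noise function be hard at many noise levels, or for many thresholds?*

This is a question of smoothed analysis [ST04]. Earlier smoothed models in learning perturb the marginal distribution [KST09, CMM25], or weaken the benchmark by perturbing the input of the competing classifier [CKKMS24, DK26]. Here the marginal is exactly Gaussian, the benchmark is $\mathrm{OPT}$, and the shape of the noise is arbitrary. We are not aware of earlier work on Question 1.2.

### 1.3 Our Results

Call a real random variable *$\sigma$-smooth* if it has a density bounded by $1/\sigma$. Throughout, $\epsilon,\sigma,\delta\in(0,1/2]$ and
$$L=\log\frac1{\epsilon\sigma\delta}.$$
The learner does not see the random parameters. Probabilities are over those parameters, the samples and the learner's coins.

**Theorem 1.3 (Smoothed Noise Level).** *Fix any halfspace $f$ and any $\eta_1,\dots,\eta_m:\mathbb R^d\to[0,1/2]$. Let $\lambda_1,\dots,\lambda_m\in[0,1]$ be independent and $\sigma$-smooth. There is an algorithm that, given sample access to each $\mathcal D(f,\lambda_i\eta_i)$, outputs a halfspace $\epsilon$-close to $f$ with probability $1-\delta$, in time*
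$$\mathrm{poly}(d)\cdot\exp\Big(L\cdot 2^{O(1+\sqrt{(\log L)/m})}\Big).$$
*This is $\mathrm{poly}(d)\exp(L^{1+o(1)})$ for $m=1$, and $\mathrm{poly}(d,1/\epsilon,1/\sigma,1/\delta)$ for $m\ge\log L$.*

The case $m=1$ is the usual problem with a single distribution. For example, $\lambda_1$ may be uniform on $[1-\sigma,1]$. The next theorem leaves the noise function untouched.

**Theorem 1.4 (Smoothed Threshold).** *Let $\beta>0$ be a constant. Fix any unit vector $w$ and any $\beta$-bounded $\eta$. Let $t$ be $\sigma$-smooth and $f(x)=\mathrm{sign}(w\cdot x-t)$. There is an algorithm that, given samples from $\mathcal D(f,\eta)$, outputs a halfspace $\epsilon$-close to $f$ with probability $1-\delta$, in time $\mathrm{poly}(d)\exp\big(L\cdot2^{O(\sqrt{\log L})}\big)$.*

These bounds lie below the worst-case SQ lower bound. For $\epsilon=\sigma=\delta=1/d$, one random number reduces the exponent of $d$ from $\Omega(\log d)$ to $(\log d)^{o(1)}$. With $O(\log\log d)$ random numbers the exponent is constant. We do not know whether one random number suffices for fully polynomial time.

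**Remark 1.5.** A polynomial dependence on $1/\sigma$ is to be expected. Moving $\lambda_1$ or $t$ by $\sigma$ changes the distribution by at most $\sigma$ in total variation. A learner using $o(1/\sigma)$ samples would therefore solve the worst-case problem.

### 1.4 Brief Overview of Techniques

It suffices to find a vector having constant correlation with $w$. Rejection sampling, in the style of [DKS18], then makes the target homogeneous.

To find such a vector, we compute a low-dimensional subspace that nearly contains $w^{\otimes n}$ for a large $n$. We build it recursively from subspaces of lower order. This is the implicit-moment method of [LL22, DK24]. Those works treat positive combinations of few tensor powers, for which the desired power automatically lies in the range of the moment matrix. Our matrices are indefinite and may have large rank.

We replace positivity by averaging over the random parameter, in the spirit of spectral averaging for random operators [Weg81, SW86]. The main new step lets one parameter serve for several adaptive rounds.

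We extract a vector from the subspace in two ways. Theorem 1.3 uses random contraction, a standard device in tensor decomposition (see, e.g., [MSS16]). Theorem 1.4 uses the exponential-shift certificate of [DKKTZ22].

### 1.5 Organization

Section 2 explains the compression argument and Section 3 contains preliminaries. Section 4 proves the compression result. Sections 5 and 6 prove Theorems 1.3 and 1.4.

## 2 Detailed Technical Overview

**Two bad parameters must be close.** Let $\psi=w^{\otimes n}$, and let $M(\lambda)$ be the order-$2n$ Chow tensor of $\mathcal D(f,\lambda\eta)$, viewed as a symmetric matrix. It has the form $c\,\psi\psi^\top-\lambda R$. Call $\lambda$ bad if $M(\lambda)$ nearly annihilates some $v$ that correlates with $\psi$. If $\lambda$ is not bad, the top eigenspace of $M(\lambda)$ nearly contains $\psi$. This eigenspace is small because $\|M(\lambda)\|_F\le1$.

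Suppose $\lambda,\lambda'$ are both bad, with witnesses $v,v'$. By symmetry, both $v'^\top M(\lambda)v$ and $v'^\top M(\lambda')v$ are small. A linear combination of them equals $(\lambda'-\lambda)c\langle v,\psi\rangle\langle v',\psi\rangle$, so $\lambda'$ is close to $\lambda$.

**Reusing the parameter.** We can only afford to look at $M(\lambda)$ on a subspace found in earlier rounds, and that subspace depends on $\lambda$. The witness $v'$ may lie outside it, which breaks the argument.

We therefore test $M(\lambda)v$ against a larger space that contains every first-order variation of the subspace. The part of $v'$ that we miss has size $O(|\lambda-\lambda'|^2)$, while the signal is linear in $|\lambda-\lambda'|$. Two bad parameters are thus either very close or well separated, and the bad set has small measure.

Each reuse of a parameter raises the required precision to a constant power. A fresh parameter resets it. This gives the dependence on $m$ in Theorem 1.3.

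## 3 Preliminaries

Running times count arithmetic operations on reals, with exact eigendecompositions, and they also bound the number of samples. We write $\phi$ for the standard normal density and $h_k$ for the orthonormal Hermite polynomials.

Let $\mathbb T_n=(\mathbb R^d)^{\otimes n}$, with the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm, and a *contraction* has operator norm at most $1$. Let $\zeta=x+\mathrm i z$, where $z\sim\mathcal N(0,I)$ is independent of $(x,y)$. The Hermite tensor is
$$H_n(x)=\mathbf E_z[\zeta^{\otimes n}]/\sqrt{n!}.$$
We denote by $M_n$ the Chow tensor $\mathbf E[yH_{2n}(x)]$, viewed as a symmetric operator on $\mathbb T_n$.

**Fact 3.1.** The following are standard.

1. The map $Y\mapsto\langle Y,H_n\rangle$ sends $\mathbb T_n$ into the span of the degree-$n$ Hermite polynomials and does not increase norms. For unit $u$, it sends $u^{\otimes n}$ to $h_n(u\cdot x)$. Hence $\|\mathbf E[gH_n]\|\le\|g\|_2$ and $\|M_n\|_F\le1$.
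2. $\mathbf E|\langle Y,\zeta^{\otimes n}\rangle|^2\le2^nn!\,\|Y\|^2$, by orthogonality of the monomials in $\zeta$.
3. A polynomial $p$ of degree $k$ in Gaussian variables satisfies $\|p\|_q\le(q-1)^{k/2}\|p\|_2$ for $q\ge2$.
4. If $\chi$ is $C$-Lipschitz and $S,S'$ are symmetric, then $\|\chi(S)-\chi(S')\|_F\le C\|S-S'\|_F$.

**Fact 3.2 ([DKTZ20, Corollary 1.4]).** For a homogeneous target with $\beta$-bounded noise, an $\epsilon$-close homogeneous halfspace can be found with probability $9/10$ in time $\mathrm{poly}(d,1/\epsilon,1/\beta)$.

**Lemma 3.3 (A Warm Start Suffices).** *Suppose the noise is $\beta$-bounded and we are given $R\ge1$ and a unit vector $u$ with $|t|\le R|u\cdot w|$. In time $\mathrm{poly}(d,1/\epsilon,1/\beta,1/\delta)\,e^{O(R^2)}$ we can compute a list that, with probability $1-\delta$, contains a halfspace $\epsilon$-close to $f$.*

*Proof.* Some $\rho^*\in[-R,R]$ satisfies $\rho^*u\cdot w=t$. Let $\epsilon_1$ be a small multiple of $\epsilon/R$, and let $n_1$ be the sample size of Fact 3.2 at accuracy $\epsilon_1$. Try every $\rho\in[-R,R]$ in a grid of spacing $\kappa=\min\{\epsilon_1,1/(10n_1)\}$.

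Accept each example with probability $\exp(-(u\cdot x-2\rho)^2/2)$. The acceptance rate is $e^{-\rho^2}/\sqrt2$. Accepted points have law $\mathcal N(\rho u,\Sigma)$, where $\Sigma=I-uu^\top/2$. In the standard Gaussian coordinates $x'=\Sigma^{-1/2}(x-\rho u)$, the target is
$$\mathrm{sign}\big(\Sigma^{1/2}w\cdot x'+(\rho-\rho^*)\,u\cdot w\big).$$

When $|\rho-\rho^*|\le\kappa$, this differs from a homogeneous halfspace on mass at most $\kappa$. Fact 3.2 then finds the direction of $\Sigma^{1/2}w$ to within angle $\pi\epsilon_1$, with probability at least $4/5$. Applying $\Sigma^{-1/2}$ and normalizing gives $\hat w$ with $\|\hat w-w\|=O(\epsilon_1)$. The number $\hat t=\rho\,u\cdot\hat w$ satisfies $|\hat t-t|=O(R\epsilon_1)$. The halfspace given by $(\hat w,\hat t)$ is therefore $O(R\epsilon_1)$-close to $f$. Repeat $O(\log(1/\delta))$ times. ∎

**Selecting from a list.** Under $\beta$-bounded noise, the excess error of $h$ lies between $\beta\Pr[h\ne f]$ and $\Pr[h\ne f]$. Set $\epsilon'=\beta\epsilon/2$. Suppose a list contains an $\epsilon'$-close halfspace. Estimating all errors to within $\beta\epsilon/4$ and taking the smallest then gives an $\epsilon$-close one.

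So it suffices to produce such a list. We always include the two constants, and may therefore assume $|t|\le\sqrt{2\log(1/\epsilon')}$.

## 4 Compressing the Chow Tensors of a Smoothed Instance

Let $(\mathcal D_s)$ be a one-parameter family of distributions with standard normal $x$-marginal, and let $M_n(s)$ be its Chow matrices. Let $J$ be an interval of length $1$.

**Definition 4.1 (Separating Family).** The family is *$(a,\alpha)$-separating* on $J$ at order $n$ if the following hold for all $s,s'\in J$.

1. $\|M_n(s)-M_n(s')\|_F\le|s-s'|$.
2. If $v,v'\in\mathbb T_n$ have norm at most $1$ and $\langle v,w^{\otimes n}\rangle,\langle v',w^{\otimes n}\rangle\ge\alpha\sqrt n$, then
$$|v'^\top M_n(s)v|+|v'^\top M_n(s')v|\ge a|s-s'|.$$

**Proposition 4.2 (Compression).** *Let $m,r\ge1$ and $B\ge2$ be integers, and let $0<a\le\alpha^2\le1$. Let $n_0=1$ and $n_l=Bn_{l-1}+b_l$ for $1\le l\le l^*$, where $b_l\in\{0,1\}$ and $l^*<mr$. Put*
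$$n=n_{l^*},\qquad\Gamma=\frac{128\,mr\,n^3}{a^2\sigma\delta},\qquad N=\Gamma^{8^r}.$$
*Suppose $m$ families $(\mathcal D^i_s)$ are $(a,\alpha)$-separating on $J$ at every order $n_l$, for the same $w$. Let $s_1,\dots,s_m$ be independent and $\sigma$-smooth.*

*Given samples from each $\mathcal D^i_{s_i}$, an algorithm running in time $\mathrm{poly}(d)N^{O(Br)}2^{O(n)}$ outputs subspaces*
$$V_0\subseteq\mathbb R^d,\qquad V_l\subseteq V_{l-1}^{\otimes B}\otimes V_0^{\otimes b_l},$$
*each of dimension at most $N$. Outside an event of probability $2\delta$, if all $s_i\in J$ then*
$$\mathrm{dist}(w^{\otimes n_l},V_l)^2\le4(l+1)^2\alpha^2n_l\quad\text{for all }l\le l^*.\tag{1}$$

Each $V_l$ is represented by an orthonormal basis, written in the product basis of $V_{l-1}^{\otimes B}\otimes V_0^{\otimes b_l}$. Inner products between basis tensors and product tensors can then be computed recursively.

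### 4.1 The Algorithm

Divide the levels $0,\dots,l^*$ into consecutive *phases* of $r$ levels each, the last possibly shorter. Phase $i$ uses samples from $\mathcal D^i_{s_i}$ only. Level $l$ produces an operator $0\preceq\Pi_l\preceq I$ on $\mathbb T_{n_l}$, and $V_l$ is its range. Define
$$A_0=I_d,\qquad Q_l=\Pi_lA_l,\qquad A_l=Q_{l-1}^{\otimes B}\otimes Q_0^{\otimes b_l}.$$

Unrolling the definition of $A_l$ gives a tree with $n_l$ leaves and fewer than $2n_l$ nodes. The operator $A_l$ is a product with one factor for each non-root node. A node of level $j$ applies $\Pi_j$ to the $n_j$ tensor positions below it, after its descendants have acted. Factors of incomparable nodes commute.

Call a non-root node $\nu$ *live* if its level is in the same phase as $l$. Let $A_l^\nu$ be the product obtained by deleting the factors of $\nu$ and of its ancestors. The *test operators* are
$$\mathcal A_l=\{A_l\}\cup\{A_l^\nu:\nu\text{ live}\},$$
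counted with multiplicity. There are at most $2n$ of them, and all are contractions.

Set $\Lambda_j=\Gamma^{8^j}$. Let $\chi$ equal $0$ on $(-\infty,1/2]$, equal $1$ on $[1,\infty)$, and be linear in between.

> **Level $l$, when it is the $j$-th level of its phase ($1\le j\le r$).**
> 1. For each $A'\in\mathcal A_l$, estimate $K_{A'}=A_lM_{n_l}A'^\top$ to Frobenius error $N^{-2}$ from fresh samples. Project the estimate onto the Frobenius unit ball.
> 2. Using the estimates, form $S=\sum_{A'}K_{A'}K_{A'}^\top$.
> 3. Set $\tau=\Lambda_{j-1}^{-3}$ and $\Pi_l=\chi(S/\tau^2)$.

**Cost.** Since $\mathrm{tr}\,S\le2n$, we always have $\dim V_l\le4n/\tau^2\le N$.

The path from a live node to the root has at most $r$ nodes. So each test operator is a tensor product of at most $(B+1)r$ operators $Q_k$ and at most one copy of $I_d$. In product bases, $K_{A'}$ therefore has at most $d^2N^{O(Br)}$ entries. It equals
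$$\mathbf E\Big[y\,\mathrm{Re}\big((A_l\zeta^{\otimes n_l})(A'\zeta^{\otimes n_l})^\top\big)\Big]\big/\sqrt{(2n_l)!}.$$
The coordinates of the vectors $Q_k\zeta^{\otimes n_k}$ are computed recursively. By Fact 3.1(2), each entry of this estimator has second moment at most $4^n$. By Chebyshev's inequality, all estimates are accurate with probability $1-\delta$ within the stated time.

### 4.2 Few Parameters Are Bad

Fix a phase, and fix the operators produced by earlier phases. The *exact run* at $s$ executes the phase on the family member with parameter $s$, without estimation error.

**Lemma 4.3 (Stability).** *Compare the exact run at $s'\in J$ with a run at $s\in J$ whose estimation errors are at most $\kappa$. Let $\Delta=|s-s'|+\kappa$. At the $j$-th level of the phase, the two operators $\Pi_l$ differ by at most $\Lambda_j\Delta$.*

*Proof.* By induction, corresponding live factors differ by at most $\Lambda_{j-1}\Delta$. The other factors agree. Corresponding test operators thus differ by at most $2n\Lambda_{j-1}\Delta$.

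Since $\|M_{n_l}\|_F\le1$, corresponding matrices $K_{A'}$ differ by at most $5n\Lambda_{j-1}\Delta$ in Frobenius norm. The matrices $S$ then differ by at most $20n^2\Lambda_{j-1}\Delta$ in that norm. By Fact 3.1(4), the operators $\Pi_l$ differ by at most $40n^2\Lambda_{j-1}^7\Delta\le\Lambda_j\Delta$. ∎

Write $\psi_l=w^{\otimes n_l}$. The part of $\psi_l$ discarded at level $l$ is measured by
$$\mathrm{loss}_l=\langle A_l\psi_l,(I-\Pi_l)A_l\psi_l\rangle.$$
Call $s\in J$ *bad* for level $l$ if the exact run at $s$ has $\mathrm{loss}_l>\alpha^2n_l$. The next lemma is the main step.

**Lemma 4.4.** *The set of parameters that are bad for level $l$ has measure at most $\sigma\delta/(mr)$.*

*Proof.* Let $l$ be the $j$-th level of its phase. Write $\Lambda=\Lambda_{j-1}$ and $M=M_{n_l}$, and drop the subscript $l$.

*Witnesses.* Let $s$ be bad, and let $P$ be the spectral projector of $S(s)$ for $[0,\tau^2]$. Since $I-\Pi\preceq P$, we have $\|PA(s)\psi\|>\alpha\sqrt{n_l}$. Let $u$ be the unit vector in the direction of $PA(s)\psi$, and let $v=A(s)^\top u$. Then
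$$\|v\|\le1,\qquad\langle v,\psi\rangle>\alpha\sqrt{n_l},\qquad\sum_{A'\in\mathcal A(s)}\|A'M(s)v\|^2=u^\top S(s)u\le\tau^2.\tag{2}$$

*First-order expansion.* Let $s'$ be another bad parameter, with witnesses $u',v'$, and let $\Delta=|s-s'|$. Let $E_\nu$ be the change in the factor of node $\nu$ from $s$ to $s'$. It vanishes unless $\nu$ is live. By Lemma 4.3, $\|E_\nu\|\le\Lambda\Delta$. Also $\|E_\nu\|\le1$, because both factors lie between $0$ and $I$.

Let $F_\nu$ be the product $A(s)$ with the factor of $\nu$ replaced by $E_\nu$. Telescoping a product of contractions twice gives
$$\Big\|A(s')-A(s)-\sum_{\nu\text{ live}}F_\nu\Big\|\le\binom{2n}2\Lambda^2\Delta^2\le2n^2\Lambda^2\Delta^2.$$
Factors of incomparable nodes commute, so $E_\nu$ and the factors of the ancestors of $\nu$ can be applied last. Hence $F_\nu=X_\nu A^\nu(s)$ for a contraction $X_\nu$. Together with (2), this yields
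$$|v'^\top M(s)v|\le\|A(s')M(s)v\|\le2n\tau+2n^2\Lambda^2\Delta^2.$$
Exchanging $s$ and $s'$, and using the symmetry of $M(s')$, gives the same bound for $|v'^\top M(s')v|$.

*Counting.* Definition 4.1 now gives
$$a\Delta\le4n\tau+4n^2\Lambda^2\Delta^2.$$
Put $\Delta_1=8n\tau/a$ and $\Delta_2=a/(8n^2\Lambda^2)$. Then $\Delta<\Delta_2$ implies $\Delta\le\Delta_1$.

Cover $J$ by at most $2/\Delta_2$ intervals of length less than $\Delta_2$. Within each of them the bad set has diameter at most $\Delta_1$. Its total measure is therefore at most
$$\frac{2\Delta_1}{\Delta_2}=\frac{128n^3}{a^2\Lambda}\le\frac{\sigma\delta}{mr}.\qquad∎$$

### 4.3 Proof of Proposition 4.2

The operators from phases before the $i$-th are independent of $s_i$. Condition on them and apply Lemma 4.4. By a union bound over levels, with probability $1-\delta$ no $s_i$ is bad for a level of its phase. Assume this, that all estimates are accurate, and that all $s_i\in J$.

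Apply Lemma 4.3 with $s=s'$ and $\kappa=N^{-2}$. Each computed $\Pi_l$ is within $1/N$ of its value in the exact run of its phase. So the computed run satisfies
$$\mathrm{loss}_l\le\alpha^2n_l+5n/N\le2\alpha^2n_l.$$

Let $e_l^2=1-\langle\psi_l,Q_l\psi_l\rangle$ and $\bar e_l^{\,2}=1-\langle\psi_l,A_l\psi_l\rangle$. Then $\bar e_0=0$. Since $1-\prod c_i\le\sum(1-c_i)$ for $c_i\in[-1,1]$, we also have
$$\bar e_l^{\,2}\le Be_{l-1}^2+b_le_0^2.$$
Now $\|\psi_l-A_l\psi_l\|^2\le2\bar e_l^{\,2}$ and $\|(I-\Pi_l)A_l\psi_l\|^2\le\mathrm{loss}_l$. Therefore
$$e_l^2=\bar e_l^{\,2}+\mathrm{loss}_l+\langle\psi_l-A_l\psi_l,(I-\Pi_l)A_l\psi_l\rangle\le\big(\bar e_l+\sqrt{\mathrm{loss}_l}\big)^2.$$
Induction gives $\bar e_l\le l\alpha\sqrt{2n_l}$ and $e_l\le(l+1)\alpha\sqrt{2n_l}$. Finally, $Q_l\psi_l\in V_l$ and $\|\psi_l-Q_l\psi_l\|^2\le2e_l^2$. This proves (1). ∎

## 5 Learning with General Massart Noise and a Smoothed Noise Level

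In this section we prove Theorem 1.3. For $k\ge1$, the $k$-th Hermite coefficient of $\mathrm{sign}(\cdot-t)$ is
$$c_k=2\phi(t)h_{k-1}(t)/\sqrt k.$$

### 5.1 Noise Levels Form a Separating Family

**Lemma 5.1.** *For every $\alpha>0$, the family $\mathcal D(f,\lambda\eta)$ is $(|c_{2n}|\alpha^2,\alpha)$-separating on $[0,1]$ at order $n$.*

*Proof.* We have $\mathbf E[y\mid x]=f-2\lambda\eta f$. Hence $M_n(\lambda)=c_{2n}\psi\psi^\top-\lambda R$, where $\psi=w^{\otimes n}$ and $\|R\|_F\le\|2\eta f\|_2\le1$. This gives the first condition. The second follows from
$$\lambda'M_n(\lambda)-\lambda M_n(\lambda')=(\lambda'-\lambda)\,c_{2n}\,\psi\psi^\top.\qquad∎$$

The coefficient $c_{2n}$ may vanish. The bits $b_l$ in Proposition 4.2 let us avoid such orders.

**Lemma 5.2.** *For $k\ge1$, we have $\max\{|h_{k-1}(t)|,|h_{k+1}(t)|\}\ge\min\{1,|t|\}/\mathrm{poly}(k,1+|t|)$.*

*Proof.* The Christoffel–Darboux identity, evaluated at $t$, reads
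$$1\le\sum_{i<k}h_i^2=k(h_{k-1}^2+h_k^2)-\sqrt k\,t\,h_kh_{k-1}.$$
So $\max\{h_{k-1}^2,h_k^2\}\ge1/(2k+\sqrt k|t|)$. If the maximum is $h_k^2$, apply the recurrence $th_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$. ∎

### 5.2 From a Tensor to a Warm Start

**Lemma 5.3 (Random Contraction).** *Let $C\ge1$, and let $Y\in\mathbb T_n$ be a unit tensor with $\langle Y,w^{\otimes n}\rangle^2\ge e^{-Cn}$. Choose one position uniformly at random. Contract all other positions with independent standard Gaussian vectors, obtaining $z\in\mathbb R^d$. With probability $e^{-O_C(n)}$, we have $z\ne0$ and $|z\cdot w|\ge\Omega_C(1)\|z\|$.*

*Proof.* Let $\Theta=e^{4C}$ and $X=\Theta(z\cdot w)^2-\|z^\perp\|^2$, where $z^\perp$ is the projection of $z$ onto $w^\perp$. It suffices to bound $\Pr[X>0]$ from below.

Choose $\theta$ so that a standard normal $Z$ has $\mathbf E[Z^2\mid |Z|\ge\theta]=\Theta$. Let $\mathcal E$ be the event that each of the Gaussian vectors $g$ satisfies $|g\cdot w|\ge\theta$. Then $\Pr[\mathcal E]=e^{-O_C(n)}$. Given $\mathcal E$, the vectors are independent and centered, with covariance $I+(\Theta-1)ww^\top$.

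Work in an orthonormal basis whose first vector is $w$. Let $p_k$ be the sum of the squared entries of $Y$ that have exactly $k$ indices equal to $1$. Such an entry contributes to $\mathbf E[X\mid\mathcal E]$ with weight $\Theta^k$ if its index at the free position is $1$, and with weight $-\Theta^k$ otherwise. Hence
$$\mathbf E[X\mid\mathcal E]=\sum_k\frac{2k-n}{n}\,\Theta^kp_k\ge\Theta^ne^{-Cn}-\Theta^{n/2}\ge1.$$

It follows that $\mathbf E[X_+]\ge\Pr[\mathcal E]$. By Fact 3.1(3), $\mathbf E[X_+^2]\le\Theta^2\,\mathbf E(z\cdot w)^4\le\Theta^29^n$. The lemma follows from $\Pr[X>0]\ge\mathbf E[X_+]^2/\mathbf E[X_+^2]$. ∎

### 5.3 Proof of Theorem 1.3

Set $\beta=\sigma\delta$. With probability $1-\delta$ we have $\lambda_1\le1-\beta$, and then the first source is $\beta$-bounded. We use this source for Lemma 3.3 and for the final selection. As explained in Section 3, we may assume $t^2=O(L)$. The algorithm runs both of the following cases.

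*Case 1: $|t|\le\beta/4$.* Here
$$w\cdot\mathbf E[yx]\ge\beta\,\mathbf E|w\cdot x-t|-|t|\ge\beta/2,\qquad\|\mathbf E[yx]\|\le1.$$
Estimating $\mathbf E[yx]$ to within $\beta/4$ and normalizing gives $u$ with $u\cdot w\ge\beta/8$. Lemma 3.3 applies with $R=2$.

*Case 2: $|t|>\beta/4$.* By ignoring surplus sources, assume $m\le\lceil\log_2L\rceil$. Set
$$r=1+\big\lceil\sqrt{(\log_2L)/m}\,\big\rceil,\qquad B=2^{r+6}.$$
Stop at the first level whose order $n$ is at least $8^rL$. Since $B^{m(r-1)}\ge8^rL$, this uses at most $mr$ levels. Also $n\le(B+1)8^rL=\mathrm{poly}(L)$.

We have $|c_2|=\sqrt2\,\phi(t)|t|\ge e^{-O(L)}$. Apply Lemma 5.2 with $k=2Bn_{l-1}$. It shows that the bits $b_l$ can be chosen successively so that $|c_{2n_l}|\ge e^{-O(L)}$ for all $l$. This choice does not depend on the $\lambda_i$. The algorithm tries all of the at most $2^{mr}=\mathrm{poly}(L)$ choices.

For the correct choice, Lemma 5.1 lets us apply Proposition 4.2 with $\alpha=1/(4mr\sqrt n)$ and $a=e^{-O(L)}$. Then $\log N=O(8^rL)=O(n)$, and (1) gives $\mathrm{dist}(w^{\otimes n},V_{l^*})^2\le1/4$. So some basis tensor $Y$ of $V_{l^*}$ satisfies
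$$\langle Y,w^{\otimes n}\rangle^2\ge3/(4N)\ge e^{-O(n)}.$$

Apply Lemma 5.3 to every basis tensor, $e^{O(n)}\log(1/\delta)$ times each. With probability $1-\delta$, one of the normalized outputs $u$ has $|u\cdot w|=\Omega(1)$. Apply Lemma 3.3 to every output, with $R=O(\sqrt L)$ and accuracy $\epsilon'$, and select from the combined list.

The total time is $\mathrm{poly}(d)N^{O(Br)}2^{O(n)}=\mathrm{poly}(d)\exp(L\,2^{O(r)})$. The failure probability is $O(\delta)$, and we rescale $\delta$. ∎

## 6 Learning with Constant-Bounded Massart Noise and a Smoothed Threshold

In this section we prove Theorem 1.4. Implicit constants may depend on $\beta$. Fix $t_0\ge100/\beta$, and set
$$J=[t_0,t_0+1],\qquad\alpha=\frac{24}{\beta t_0},\qquad a=\beta\alpha^2\phi(t_0+1).$$

Moving the threshold does not change $M_n$ by a rank-one matrix, because the noise may vary along the hyperplane. The change is close enough to rank one when $n$ is small compared with $t_0^2$. This is below the degree of the certificate, so we then combine several of the resulting subspaces.

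### 6.1 Thresholds Form a Separating Family

**Lemma 6.1.** *The family $\mathcal D(\mathrm{sign}(w\cdot x-s),\eta)$ is $(a,\alpha)$-separating on $J$ at every order $n\le t_0^2/8$.*

*Proof.* Let $\rho=\sqrt{8n}/t_0\le1$ and $z\in J$. The ratios $\xi_k=\sqrt k\,h_k(z)/h_{k-1}(z)$ satisfy $\xi_1=z$ and $\xi_{k+1}=z-k/\xi_k$. By induction, $z/2\le\xi_k\le z$ for $k\le2n$. Consequently
$$0<h_{2n-i}(z)\le\rho^ih_{2n}(z),\qquad1\le h_{2n}(z)\le z^{2n}/\sqrt{(2n)!}\le e^{z^2/2}.\tag{3}$$

For $Y\in\mathbb T_{2n}$, let $Y_i$ be the component with exactly $i$ positions in $w^\perp$. Then
$$\langle Y_i,H_{2n}(x)\rangle=h_{2n-i}(w\cdot x)\,q_i(x^\perp).$$
The polynomials $q_i$ are mutually orthogonal, $\|q_i\|_2\le\|Y_i\|$, and $q_0=\langle Y,w^{\otimes2n}\rangle$. Write $\beta(x)=1-2\eta(x)\in[\beta,1]$. For $s<s'$ in $J$,
$$\langle Y,M_n(s)-M_n(s')\rangle=2\int_s^{s'}\phi(z)I(z)\,dz,\qquad I(z)=\mathbf E_{x^\perp}\Big[\beta(zw+x^\perp)\sum_ih_{2n-i}(z)\,q_i\Big].$$
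By (3), $|I(z)|\le e^{z^2/2}\|Y\|$. This proves the first condition of Definition 4.1.

For the second, take $Y=v\otimes v'$, and put $p=\langle v,w^{\otimes n}\rangle$ and $p'=\langle v',w^{\otimes n}\rangle$. Then $p,p'\ge\alpha\sqrt n\ge8\rho/\beta$ and $\|Y_1\|\le p+p'$. By (3),
$$I(z)\ge h_{2n}(z)\big(\beta pp'-\rho(p+p')-\rho^2\big)\ge\beta pp'/2\ge\beta\alpha^2/2.$$
Integrating over $[s,s']$ completes the proof. ∎

We apply Proposition 4.2 with
$$m=1,\qquad r=\big\lceil\sqrt{\log_2t_0^2}\,\big\rceil,\qquad B=2^r,\qquad b_l=0.$$
Let $l^*$ be the largest integer with $B^{l^*}\le t_0^2/8$, so that $l^*<r$. In the next subsection, assume that $t\in J$ and that (1) holds.

### 6.2 A Certificate in the Compressed Space

Let $k^*=O(t_0^2)$ and $D=O(Br^3)$, with sufficiently large constants. Let $\mathcal Y$ consist of all tensor products of at most $D$ basis tensors of $V_0,\dots,V_{l^*}$ that have total order at most $k^*$. Then $|\mathcal Y|=N^{O(D)}$. For $Y\in\mathcal Y$ of order $k$, put $p_Y=\langle Y,H_k\rangle$.

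**Lemma 6.2.** *There is $p=\sum_{Y\in\mathcal Y}\theta_Yp_Y$ with $\|\theta\|\le2^{O(k^*)}$ and $\mathbf E[(y-\beta/4)p^2]\ge\beta/3$.*

*Proof.* Let $\bar w$ be the normalized projection of $w$ onto $V_0$. By (1), $\|\bar w-w\|^2\le8\alpha^2$ and $\bar w\cdot w\ge1/2$. Also $\|\bar w^{\otimes k}-w^{\otimes k}\|^2\le k\|\bar w-w\|^2$. Using (1) again,
$$\mathrm{dist}(\bar w^{\otimes B^l},V_l)^2=O(r^2B^l/t_0^2).\tag{4}$$

*The exponential shift.* Let $\mu=2t_0$ and $F(x)=\exp(\mu\,\bar w\cdot x-\mu^2)$. Weighting the Gaussian by $F^2$ gives $\mathcal N(2\mu\bar w,I)$, which puts mass at most $\beta/8$ on $\{f=-1\}$. So $\|F\|_2=1$ and $\mathbf E[yF^2]\ge3\beta/4$. Moreover,
$$F=\sum_k\sqrt{\pi_k}\,\langle\bar w^{\otimes k},H_k\rangle,$$
where $\pi$ is the Poisson law with mean $\mu^2$. By Markov's inequality, $\sum_{k>k^*}\pi_k\le\beta^2/288$.

*Approximating each power.* Fix $k\le k^*$. Split the $k$ positions greedily into blocks of sizes $B^{l^*},\dots,B,1$. There are $O(Br)$ blocks. Place a complete $B$-ary tree on each block. For a node $\nu$ of level $l$, let $P_\nu$ project its positions orthogonally onto $V_l$.

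Any two of these projectors act on disjoint positions or have nested ranges, so they commute. Let $Z=\sum_\nu(I-P_\nu)$. There are at most $k^*/B^l$ nodes of level $l$, so (4) gives
$$\langle\bar w^{\otimes k},Z\bar w^{\otimes k}\rangle=O(r^3).$$
Let $W_k$ be the projection of $\bar w^{\otimes k}$ onto the spectral subspace $\{Z\le D_0\}$. For a suitable $D_0=O(r^3)$, Markov's inequality gives $\|W_k-\bar w^{\otimes k}\|^2\le\beta^2/288$.

Decompose $W_k$ over the joint eigenspaces of the $P_\nu$, of which there are at most $4^{k^*}$. Say that $\nu$ *fails* on an eigenspace if $P_\nu=0$ there. On each eigenspace that occurs, at most $D_0$ nodes fail. No leaf fails, because $\bar w\in V_0$.

The maximal non-failing nodes therefore partition the positions. Each is a root or a child of a failing node, so there are at most $O(Br)+BD_0\le D$ of them. The eigenspace lies in the tensor product of their spaces $V_l$, which has an orthonormal basis contained in $\mathcal Y$. Thus $W_k$ is a combination of elements of $\mathcal Y$ with coefficient norm at most $4^{k^*}$.

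*Conclusion.* Let $p=\sum_{k\le k^*}\sqrt{\pi_k}\langle W_k,H_k\rangle$. Then $\|p\|_2\le1$ and $\|p-F\|_2\le\beta/12$. Hence
$$\mathbf E[(y-\beta/4)p^2]\ge3\beta/4-\beta/6-\beta/4=\beta/3.\qquad∎$$

**Lemma 6.3.** *In time $\mathrm{poly}(d,|\mathcal Y|,2^{k^*},1/\delta)$ we can find, with probability $1-\delta$, a unit vector $u$ with $u\cdot w=\Omega(1)$.*

*Proof.* We estimate the expectations $\mathbf E[(y-\beta/4)p_Yp_{Y'}]$ and $\mathbf E[y\,p_Yp_{Y'}x_j]$. For this, replace $p_Y(x)$ by $\mathrm{Re}\langle Y,\zeta^{\otimes k}\rangle/\sqrt{k!}$, and do the same for $p_{Y'}$ with an independent imaginary part. The resulting estimators are unbiased. By Hölder's inequality and Fact 3.1(2, 3), their second moments are $2^{O(k^*)}$. So any accuracy $1/\mathrm{poly}(d,|\mathcal Y|,2^{k^*})$ is attainable in the stated time.

By Lemma 6.2, the matrix $\big(\mathbf E[(y-\beta/4)p_Yp_{Y'}]\big)_{Y,Y'}$ has an eigenvalue of at least $2^{-O(k^*)}$. A top unit eigenvector of its estimate therefore defines a polynomial $q$ with $\mathbf E[(y-\beta/4)q^2]\ge2^{-O(k^*)}$. Put $\omega=\mathbf E[yq^2]$ and $z=\mathbf E[yq^2x]$. Then $\omega\ge2^{-O(k^*)}$ and $\|q\|_2^2\le4\omega/\beta$.

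The Massart condition gives $\mathbf E[yq^2(w\cdot x-t)]\ge0$, that is, $w\cdot z\ge t\omega$. For a unit vector $e$, the Hermite recurrence gives $\|(e\cdot x)q\|_2\le2\sqrt{k^*+1}\,\|q\|_2$. By Cauchy–Schwarz,
$$\|z\|\le2\sqrt{k^*+1}\,\|q\|_2^2=O(t\omega).$$
Estimate $z$ to within $t\omega/2$ and normalize. ∎

### 6.3 Proof of Theorem 1.4

As before, we may assume $t^2=O(L)$.

For bounded thresholds we use [DKKTZ22, Theorem 4.1]. It states that if both classes have mass at least $\gamma$, then a halfspace with excess error $\epsilon$ can be found with probability $1-\delta$ in time $d^{O(\log(1/(\gamma\beta)))}\mathrm{poly}(1/\epsilon,\log(1/\delta))$. If $|t|\le100/\beta$, then $\gamma$ is a constant. Running that algorithm with excess error $\beta\epsilon'$ gives an $\epsilon'$-close candidate in polynomial time.

The remaining positive thresholds are covered by $O(\sqrt L)$ unit intervals $J$. For each of them, run Proposition 4.2 with the parameters of Section 6.1, then Lemma 6.3, and then Lemma 3.3 with $R=O(\sqrt L)$ and accuracy $\epsilon'$. For each $J$, the probability that $t\in J$ and no $\epsilon'$-close candidate is produced is $O(\delta)$. Negative thresholds are handled by negating the labels. Finally, select from the combined list.

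Replacing $\delta$ by $\delta/O(\sqrt L)$ makes the total failure probability at most $\delta$, and changes $L$ by at most a constant factor. We have $r=O(\sqrt{\log L})$, $\log N=O(8^rL)$ and $k^*=O(L)$. The running time is therefore
$$\mathrm{poly}(d)\,N^{O(Br^3)}\,2^{O(L)}=\mathrm{poly}(d)\exp\big(L\cdot2^{O(\sqrt{\log L})}\big).\qquad∎$$
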